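\documentclass[journal,10pt]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\TRANS}{\intercal}

\begin{document}
\title{Transmission Neural Networks: From Rare Transmissions to Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Gao and Caines that Transmission Neural Networks (TransNNs) with one hidden layer and a prescribed non-zero bias approximate every continuous function uniformly on compact sets. As its activation level tends to zero, a rescaled hidden unit converges to a constant minus an exponential. The non-zero bias allows the constant to be cancelled, and the theorem reduces to the approximation of continuous functions by polynomials. Neither higher order derivatives nor the density theorem for ridge functions is needed. Moreover, the same limit shows that all weights may be taken to be integers, with one activation level shared by all links. Finally, we treat the two variants of the activation function.
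\end{abstract}

\section{Introduction}
\subsection{Motivation and Introduction}
Virus spread models on networks become neural networks after a logarithmic change of the state. This observation led Gao and Caines \cite{gao2022} to Transmission Neural Networks (TransNNs), whose links carry the tunable Log-Sigmoid (TLogSigmoid) activation function
\begin{equation}\label{eq:psi}
\Psi(w,t)\triangleq-\log(1-w+we^{-t}),\quad w\in[0,1],~t\in\BR .
\end{equation}
The activation level $w$ plays the role of a transmission probability. The main approximation result \cite[Theorem 2]{gao2022} states that, for each fixed $b\neq0$, linear combinations of the units $\Psi(w,\eta^\TRANS x+b)$ are universal function approximators.

We derive this result from the behaviour of a link on which transmissions are rare, that is, on which $w$ is small. In this regime (a) the logarithm in \eqref{eq:psi} disappears to first order, and (b) the exponential that remains is, for suitable $\eta$, any desired monomial in $e^{-x_1},\dots,e^{-x_d}$.

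\subsection{Related Literature}
Universal approximation with one hidden layer was established for sigmoidal activations by Cybenko \cite{cybenko} and by Hornik, Stinchcombe and White \cite{hornik}, and for non-polynomial activations by Leshno, Lin, Pinkus and Schocken \cite{leshno}; see \cite{pinkus,mukherjee} for surveys. The biases in these theorems are free parameters. Elementary proofs are given in \cite{park} for analytic activations and in \cite{monico} for sigmoidal networks with three hidden layers. Sigmoidal networks with integer input weights and integer biases are treated in \cite{chui}.

The closest work is the original proof in \cite[Section VII]{gao2022}, which adapts the method of \cite{leshno}. It is the only earlier proof for TransNNs known to us, and it is compared with ours in Remark~\ref{rem:comparison}. Later work on TransNNs concerns the approximation and control of Markovian epidemics \cite{gao2025}, and inhibitory connections and populations of neurotransmitters \cite{gao2026}.

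Both ingredients of our proof are known. The density of exponential sums is a classical consequence of the Weierstrass theorem. It was used for projection pursuit by Diaconis and Shahshahani \cite{diaconis} and for neural networks by Cotter \cite{cotter}. The first order expansion of $\Psi$ at $w=0$ is a form of the Poisson limit, and Gao and Caines use it for a different purpose, namely to obtain continuous time epidemic models \cite[Section VIII]{gao2022}.

\subsection{Contribution}
This paper shows that these two ingredients alone yield the universal approximation theorem for TransNNs, in every dimension and for every non-zero bias. They also give the extensions to rational weights and to several outputs \cite[Theorems 3 and 4]{gao2022} in a stronger form, with integer weights and a common activation level. The proofs are self-contained and use no result of \cite{gao2022}.

\subsection{Organization}
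Section~\ref{sec:limit} computes the limit of the activation function at low activation levels. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:ext} covers integer weights, several outputs and the other two activation functions of \cite{gao2022}. The Appendix recalls a proof of the Weierstrass theorem.

\subsubsection*{Notation and Terminology}
We write $\BN\triangleq\{1,2,\dots\}$, $\BN_0\triangleq\BN\cup\{0\}$ and $[n]\triangleq\{1,\dots,n\}$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. For a non-empty compact set $K\subset\BR^d$, the space $C(K;\BR^m)$ of continuous maps from $K$ to $\BR^m$ carries the norm $\|f\|_K\triangleq\max_{x\in K}\|f(x)\|$, and $C(K)\triangleq C(K;\BR)$.

\section{The TLogSigmoid Activation Function at Low Activation Levels}\label{sec:limit}
With $p\triangleq1-e^{-t}$, the definition \eqref{eq:psi} reads $\Psi(w,t)=-\log(1-wp)$. For $|z|\leq1/2$,
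\[
|-\log(1-z)-z|\leq\sum_{k\geq2}\frac{|z|^k}{2}\leq z^2 .
\]
Hence $|\Psi(w,t)/w-p|\leq wp^2$ whenever $w\in(0,1]$ and $w|p|\leq1/2$. Since $p$ is bounded when $t$ is bounded, we obtain
\begin{equation}\label{eq:limit}
\lim_{w\downarrow0}\frac{\Psi(w,t)}{w}=1-e^{-t}
\end{equation}
uniformly for $t$ in any bounded subset of $\BR$.

\begin{remark}[Rare Transmissions]
Let $t\geq0$, and suppose that each of $N$ particles independently causes an infection with probability $p/N$. Then no infection occurs with probability $(1-p/N)^N=e^{-N\Psi(1/N,t)}$. Thus \eqref{eq:limit} with $w=1/N$ is the Poisson limit $(1-p/N)^N\to e^{-p}$.
\end{remark}

\section{TransNNs with a Fixed Bias are Universal Function Approximators}\label{sec:main}
A family of continuous maps from $\BR^d$ to $\BR^m$ is a \emph{universal function approximator} if its restrictions to $K$ are dense in $C(K;\BR^m)$ for every non-empty compact $K\subset\BR^d$. Besides \eqref{eq:limit}, we need only the following classical fact.

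\begin{proposition}[Weierstrass]\label{prop:W}
For every non-empty compact $K\subset\BR^d$, the real polynomials in $d$ variables are dense in $C(K)$.
\end{proposition}
A proof is included in the Appendix.

\begin{theorem}[{Real Weights \cite[Theorem 2]{gao2022}}]\label{thm:real}
Fix $b\neq0$. The networks
\begin{equation}\label{eq:net}
y(x)=\sum_{j=1}^n a_j\Psi(w_j,\eta_j^\TRANS x+b),\quad x\in\BR^d,
\end{equation}
with $n\in\BN$, $a_j\in\BR$, $\eta_j\in\BR^d$ and $w_j\in[0,1]$, form a universal function approximator.
\end{theorem}

\begin{proof}
Fix $K$. The closure $\mathcal S$ of the networks \eqref{eq:net} in $C(K)$ is a linear space. Let
\[
g_\eta(x)\triangleq1-e^{-b}e^{-\eta^\TRANS x},\quad\eta\in\BR^d .
\]

\noindent\textbf{Step 1.} \emph{Every $g_\eta$ belongs to $\mathcal S$.}

By \eqref{eq:limit}, the one-unit networks $w^{-1}\Psi(w,\eta^\TRANS x+b)$ converge to $g_\eta$ uniformly on $K$ as $w\downarrow0$.

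\smallskip
\noindent\textbf{Step 2.} \emph{The span of $\{g_\eta:\eta\in\BN_0^d\}$ is dense in $C(K)$.}

Since $b\neq0$, the constant $g_0=1-e^{-b}$ is non-zero, and
\begin{equation}\label{eq:exp}
e^{-\eta^\TRANS x}=e^{b}\Big(\frac{g_0(x)}{1-e^{-b}}-g_\eta(x)\Big).
\end{equation}
So the span contains $P\circ u$ for every polynomial $P$, where $u(x)\triangleq(e^{-x_1},\dots,e^{-x_d})$. The map $u$ is a homeomorphism of $K$ onto the compact set $u(K)$. Given $f\in C(K)$ and $\varepsilon>0$, Proposition~\ref{prop:W} therefore provides $P$ with
\[
\|P\circ u-f\|_K=\|P-f\circ u^{-1}\|_{u(K)}<\varepsilon .
\]

The two steps together give $\mathcal S=C(K)$.
\end{proof}

\begin{remark}[Role of the Bias]
The hypothesis $b\neq0$ is used only to divide by $1-e^{-b}$ in \eqref{eq:exp}. It cannot be dropped, since for $b=0$ every network \eqref{eq:net} vanishes at the origin.
\end{remark}

\begin{remark}[Comparison with Other Arguments]\label{rem:comparison}
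Before it invokes the Weierstrass theorem, the proof in \cite{gao2022} (i) reduces the problem to $d=1$ by the density theorem for ridge functions, (ii) places the derivatives of every order in $\eta$ in the closure of the networks by iterated difference quotients, and (iii) finds a non-vanishing derivative of each order from a formula involving Stirling numbers. The single limit \eqref{eq:limit} replaces all three steps, because it produces the monomials in $u$ of every degree and in every dimension at once.

One could also reduce Theorem~\ref{thm:real} to the theorem for free biases in \cite{leshno}, since for $w\in(0,1)$,
\[
\Psi(w,t)=\Psi\Big(\frac12,\,t+\log\frac{1-w}{w}\Big)-\log(2-2w).
\]
This only moves steps (i) and (ii) into the cited theorem, whose proof contains both.
\end{remark}

\section{Integer Weights, Multiple Outputs and Variants of TLogSigmoid}\label{sec:ext}
\subsection{Integer Weights and Multiple Outputs}
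At a low activation level each unit is small, so rounding its output weight has little effect. This gives the following result, which contains \cite[Theorems 3 and 4]{gao2022} because integers are rational.

\begin{theorem}[$m$ Outputs and Integer Weights]\label{thm:int}
Fix $b\neq0$, a non-empty compact $K\subset\BR^d$, $f\in C(K;\BR^m)$ and $\varepsilon>0$. There exist $n,N\in\BN$, $a_{ij}\in\BZ$ and $\eta_j\in\BN_0^d$ such that the network $F=[F_1,\dots,F_m]^\TRANS$ with
\begin{equation}\label{eq:netm}
F_i(x)=\sum_{j=1}^n a_{ij}\Psi\Big(\frac1N,\eta_j^\TRANS x+b\Big),\quad i\in[m],
\end{equation}
satisfies $\|F-f\|_K<\varepsilon$.
\end{theorem}

\begin{proof}
Apply Step 2 above to each component of $f$ with accuracy $\varepsilon/\sqrt m$, and list all the vectors $\eta$ that occur as $\eta_1,\dots,\eta_n$. This gives real numbers $c_{ij}$ such that the map $G$ with components $G_i=\sum_{j=1}^nc_{ij}g_{\eta_j}$ satisfies $\|G-f\|_K<\varepsilon$. Set $a_{ij}=\lfloor Nc_{ij}\rfloor$. As $N\to\infty$, we have $a_{ij}/N\to c_{ij}$, and \eqref{eq:limit} yields
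\begin{equation}\label{eq:round}
F_i(x)=\sum_{j=1}^n\frac{a_{ij}}{N}\cdot N\Psi\Big(\frac1N,\eta_j^\TRANS x+b\Big)\longrightarrow G_i(x)
\end{equation}
uniformly on $K$. Hence $\|F-f\|_K<\varepsilon$ for all large $N$.
\end{proof}

\subsection{TSoftAffine and TLogSigmoidPlus Activations}
The TSoftAffine function $\Phi$ and the TLogSigmoidPlus function $\Psi_+$ of \cite{gao2022} can be written as
\[
\Phi(w,t)\triangleq-\Psi(w,-t),\quad
\Psi_+(w,t)\triangleq\Psi(w,\max\{t,0\}).
\]
Their universal approximation property is stated in a remark in \cite[Section VII]{gao2022}. It follows from the same limit.

\begin{theorem}[Variants of TLogSigmoid]
The conclusion of Theorem~\ref{thm:int}, with $\eta_j\in\BQ^d$ in place of $\eta_j\in\BN_0^d$, holds for the activation $\Phi$ if $b\neq0$, and for the activation $\Psi_+$ if $b>0$.
\end{theorem}

\begin{proof}
For $\Phi$, apply Theorem~\ref{thm:int} with the bias $-b$, and use
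\[
a\Psi(w,\eta^\TRANS x-b)=(-a)\,\Phi(w,(-\eta)^\TRANS x+b).
\]

For $\Psi_+$, we keep the input weights so small that the truncation at zero never acts. By Proposition~\ref{prop:W}, choose a polynomial map $P:\BR^d\to\BR^m$ with $\|P-f\|_K<\varepsilon$, and let $r\in\BN$ bound its degree. As $h\downarrow0$,
\[
u_h(x)\triangleq\Big(\frac{1-e^{-hx_1}}{h},\dots,\frac{1-e^{-hx_d}}{h}\Big)\longrightarrow x
\]
uniformly on $K$. Since $P$ is uniformly continuous on bounded sets and $b>0$, we can fix a rational $h>0$ so small that $G\triangleq P\circ u_h$ satisfies $\|G-f\|_K<\varepsilon$, and that $\eta^\TRANS x+b\geq0$ for all $x\in K$ and all $\eta$ in the finite set
\[
H\triangleq\{h\alpha:\alpha\in\BN_0^d,~\alpha_1+\dots+\alpha_d\leq r\}.
\]
Each component of $G$ is a linear combination of the functions $e^{-\eta^\TRANS x}$ with $\eta\in H$. Since $0\in H$, it is by \eqref{eq:exp} also a linear combination of the $g_\eta$ with $\eta\in H$. The rounding in \eqref{eq:round} then gives a network \eqref{eq:netm} with all $\eta_j\in H$ and $\|F-f\|_K<\varepsilon$. On $K$ the input of every unit is non-negative, so replacing $\Psi$ by $\Psi_+$ does not change $F$ there.
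\end{proof}

\section{Conclusion}
This work obtains the universal approximation property of TransNNs from their behaviour at small transmission probabilities. In that limit the hidden units span the exponential sums, which include all polynomials after a change of variables. The same limit accounts for integer weights, several outputs and all three activation functions.

Two questions are left for future work.

(a) The output weights in Theorem~\ref{thm:int} grow in proportion to $N$. It would be useful to quantify the trade-off between accuracy, width and the size of the weights.

(b) These weights take both signs, whereas numbers of transmitted particles are non-negative. With non-negative output weights the networks \eqref{eq:net} are concave in $x$, and one may ask which concave functions they approximate.

\appendix[Proof of Proposition~\ref{prop:W}]
The argument is Bernstein's \cite{bernstein}, with nearest points used to accommodate a general compact set.

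\begin{proof}
After an affine change of variables, assume $K\subset[0,1]^d$. Let $f\in C(K)$ and $\varepsilon>0$. Choose $\delta>0$ such that $|f(y)-f(x)|\leq\varepsilon/2$ whenever $x,y\in K$ and $\|y-x\|\leq\delta$. With $L\triangleq2\|f\|_K/\delta^2$,
\[
|f(y)-f(x)|\leq\frac{\varepsilon}{2}+L\|y-x\|^2,\quad x,y\in K.
\]
Let $r\in\BN$. For each $v\in\{0,1/r,\dots,1\}^d$, choose a point $\pi(v)\in K$ nearest to $v$. By the triangle inequality, $\|\pi(v)-x\|\leq2\|v-x\|$ for all $x\in K$.

For $x\in K$, let $V$ be a random vector such that $rV_1,\dots,rV_d$ are independent and $rV_k$ is binomial with parameters $r$ and $x_k$. Each probability $\Pr(V=v)$ is a polynomial in $x$, and hence so is $P(x)\triangleq\mathbb E f(\pi(V))$. Since $\mathbb E\|V-x\|^2=\sum_kx_k(1-x_k)/r\leq d/(4r)$,
\[
|P(x)-f(x)|\leq\frac\varepsilon2+4L\,\mathbb E\|V-x\|^2\leq\frac\varepsilon2+\frac{Ld}{r}.
\]
The right-hand side is less than $\varepsilon$ when $r>2Ld/\varepsilon$.
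\end{proof}

\end{document}
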